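\documentclass[final]{siamltex}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{algorithm}

\numberwithin{algorithm}{section}
\newtheorem{remark}{Remark}

\newcommand{\cA}{\mathcal A}
\newcommand{\cP}{\mathcal P}
\newcommand{\be}{\mathbf e}
\newcommand{\bff}{\mathbf f}
\newcommand{\bg}{\mathbf g}
\newcommand{\bh}{\mathbf h}
\newcommand{\bp}{\mathbf p}
\newcommand{\bq}{\mathbf q}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\EE}{\mathbb E}

\begin{document}

\title{A quasi-polynomial algorithm for finding approximate nonnegative $Z$-eigenpairs of a nonnegative tensor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\cA$ be a rational nonnegative tensor of order $m$ and dimension $n$, scaled so that its sums over the first index are at most $1$. The modified Newton iteration of Guo, Lin, and Liu stops at a positive stochastic vector $\bx$ with $\|\cA\bx^{m-1}-\overline{\lambda}\bx\|_1<\varepsilon$, where $\overline{\lambda}$ is the largest of the ratios $(\cA\bx^{m-1})_i/x_i$. We give a deterministic algorithm that finds such a vector for every such tensor. For fixed $m$ and $\varepsilon$, its running time is $n^{O(\log^5n)}$ times a polynomial in the input length. Under the exponential time hypothesis for PPAD, time $n^{\log^{1-o(1)}n}$ is necessary for some fixed $\varepsilon$, even for positive third-order transition probability tensors. For these tensors it is PPAD-hard to bring the largest and the smallest ratio within $1/500$ of each other. The algorithm rests on an existence theorem: every transition probability tensor has an approximate eigenvector at which the shifted Jacobian, restricted to any index set of small mass, is an $M$-matrix with a well-bounded inverse.
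\end{abstract}

\section{Introduction}
\label{sec1}

Let $\mathbb{R}_+^{[m,n]}$ be the set of tensors $\cA=(A_{i_1i_2\ldots i_m})$ of order $m\ge2$ and dimension $n\ge2$ with nonnegative entries. Such a tensor acts on $\bx\in\mathbb{R}^n$ by
\[
(\cA\bx^{m-1})_i=\sum_{i_2,\ldots,i_m=1}^nA_{ii_2\ldots i_m}x_{i_2}\cdots x_{i_m},
\]
and we measure its size by $\|\cA\|=\max_{i_2,\ldots,i_m}\sum_{i}A_{ii_2\ldots i_m}$. If all these sums equal $1$, then $\cA$ is a transition probability tensor. Throughout, $\|\cdot\|$ is the $1$-norm for vectors and the induced norm for matrices, $\be=[1,\ldots,1]^T$, and $\Delta=\{\bx\ge0:\be^T\bx=1\}$.

\begin{definition}[\protect\cite{CZ13,Q05}]
A pair $(\bx,\lambda)\in\Delta\times\mathbb{R}$ with $\cA\bx^{m-1}=\lambda\bx$ is a nonnegative $Z$-eigenpair (more precisely, $Z_1$-eigenpair) of $\cA$.
\end{definition}

Every nonnegative tensor has such a pair, and it may have many \cite{CPZ13}. The multilinear PageRank problem \cite{GLY15} is a special case. Guo, Lin, and Liu \cite{GLL19} proposed a modified Newton iteration (MNI) for finding one of these pairs. It works with positive vectors $\bx\in\Delta$ and the ratios
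\[
\overline{\lambda}(\bx)=\max_i\frac{(\cA\bx^{m-1})_i}{x_i},\qquad
\underline{\lambda}(\bx)=\min_i\frac{(\cA\bx^{m-1})_i}{x_i},
\]
and it stops when
\begin{equation}\label{stop}
\|\cA\bx^{m-1}-\overline{\lambda}(\bx)\bx\|<\varepsilon .
\end{equation}
They proved local quadratic convergence at positive eigenpairs with nonsingular Jacobian, and they found no tensor on which the method failed from its default initial vector. This raises the question of how much work it takes to satisfy \eqref{stop} for an arbitrary nonnegative tensor.

The known convergence results do not answer this question. The later Newton methods of \cite{BLLX21,GLL22} are also analyzed locally. The convergence theory of the shifted power method \cite{KM11} requires symmetry, and the convergence rates in \cite{GLY15} require a damping factor below $1/(m-1)$. The continuation method of Kuo, Lin, and Liu \cite{KLL18} reaches an eigenpair when the nonnegative eigenpairs are isolated, but comes with no bound on the length of its path. The closest complexity result is the sampling theorem of Deligkas, Fearnley, Melissourgos, and Spirakis \cite{DFMS22}, which extends the method of Lipton, Markakis, and Mehta \cite{LMM03} and is applied in \cite{DFMS22} to tensor eigenpairs. It satisfies each scalar equation up to an additive error $\varepsilon$. This allows a residual of $n\varepsilon$ in the $1$-norm and gives no control of $\overline{\lambda}(\bx)$. We know of no earlier bound for \eqref{stop} that is subexponential in $n$ and holds for all nonnegative tensors, even for $m=3$ and a small fixed $\varepsilon$.

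We prove that if $\cA$ is rational, $\|\cA\|\le1$, and $0<\varepsilon\le1$, then \eqref{stop} can be satisfied in time
\[
n^{O(m^9\varepsilon^{-10}\log^5(n/\varepsilon))}
\]
times a polynomial in the input length (Theorem~\ref{main}). No irreducibility, symmetry, or nonsingularity is assumed. Two lower bounds complement this result, both for positive transition probability tensors of order three. Under the exponential time hypothesis for PPAD, the criterion \eqref{stop} requires time $n^{\log^{1-o(1)}n}$ for some fixed $\varepsilon$ (Theorem~\ref{lower}). This is deduced from Rubinstein's theorem on bimatrix games \cite{R16}. The stronger requirement $\overline{\lambda}(\bx)-\underline{\lambda}(\bx)\le1/500$ is PPAD-hard (Theorem~\ref{twosided}).

Our algorithm solves a linear program of Sherali--Adams type \cite{SA90} and then conditions on a few samples. The entropy argument behind this step is known; see \cite{BRS11,RT12}, the de Finetti theorems of Brand\~ao and Harrow \cite{BH17}, and the work of Barak, Kelner, and Steurer \cite{BKS14} on maximizing polynomials with nonnegative coefficients. By itself that argument makes $\|\cA\by^{m-1}-\lambda\by\|$ small for some $\by$ and $\lambda$, but leaves $\overline{\lambda}(\by)$ uncontrolled. One would like to repair $\by$ by increasing the components whose ratios are too large. For a transition probability tensor, however, each unit of mass added to $\by$ adds about $m-1$ units to $\cA\by^{m-1}$. The Jacobian $(m-1)T(\by)$ has spectral radius $m-1$, so for $m\ge3$ and $\lambda$ near $1$ the matrix $\lambda I-(m-1)T(\by)$ is not an $M$-matrix. The same matrix governs the sign of the Newton correction in \cite[Section 5]{GLL19}. Our main step is to show that, at a suitable approximate eigenvector, all its principal submatrices on index sets of small mass are $M$-matrices with well-bounded inverses. A certificate of this property can be built into the linear program, and it makes the repair succeed.

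Section~\ref{sec2} contains preliminaries. We prove the $M$-matrix property in Section~\ref{sec3}, present the algorithm in Section~\ref{sec4}, and analyze it in Section~\ref{sec5}. The lower bounds are proved in Section~\ref{sec6}, and Section~\ref{sec7} lists what remains open.

\section{Preliminaries}
\label{sec2}

Inequalities between vectors or matrices, maxima of vectors, and the positive part $\bv_+$ are taken entrywise. We write $[n]=\{1,\ldots,n\}$, and $\be_s$ is the $s$th unit vector. For $S\subseteq[n]$ we put $\bx(S)=\sum_{i\in S}x_i$. The subvector $\bv_S$ and the principal submatrix $B_S$ are padded with zeros when convenient. Logarithms are natural unless a base is shown.

For $B\ge0$, the matrix $I-B$ is a nonsingular $M$-matrix if and only if the spectral radius $\rho(B)$ is less than $1$. In that case $(I-B)^{-1}=\sum_{j\ge0}B^j\ge0$; see \cite{BP94}.

Since $\overline{\lambda}(\bx)\bx-\cA\bx^{m-1}\ge0$, every positive $\bx\in\Delta$ satisfies
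\begin{equation}\label{res}
\|\cA\bx^{m-1}-\overline{\lambda}(\bx)\bx\|=\overline{\lambda}(\bx)-\be^T\cA\bx^{m-1}.
\end{equation}
For a transition probability tensor, \eqref{stop} therefore says that $\overline{\lambda}(\bx)<1+\varepsilon$. The general case reduces to this one.

\begin{lemma}\label{reduce}
Let $\cA\in\mathbb{R}_+^{[m,n]}$ with $\|\cA\|\le1$, and define $\cP\in\mathbb{R}_+^{[m+1,n]}$ by
\[
P_{ii_2\ldots i_mj}=A_{ii_2\ldots i_m}+\Big(1-\sum_{l=1}^nA_{li_2\ldots i_m}\Big)(\be_j)_i .
\]
Then $\cP$ is a transition probability tensor, and a positive $\bx\in\Delta$ satisfies \eqref{stop} if and only if $\cP\bx^m<(1+\varepsilon)\bx$.
\end{lemma}

\begin{proof}
The sums over $i$ equal $1$, and $\cP\bx^m=\cA\bx^{m-1}+(1-\be^T\cA\bx^{m-1})\bx$ on $\Delta$. Now use \eqref{res}.
\end{proof}

From here to the end of Section~\ref{sec5}, $\cP$ is a transition probability tensor of order $d+1$, where $d\ge2$. Averaging over permutations of the last $d$ indices changes neither $\cP\bx^d$ nor the sums over the first index, so we assume that $\cP$ is symmetric in those indices. Let $P$ be its $n\times n^d$ column stochastic unfolding, and put
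\[
F(\bx)=P\bx^{\otimes d},\qquad J(\bx)\bz=d\,P(\bz\otimes\bx^{\otimes(d-1)}).
\]
Thus $J(\bx)=d\,T(\bx)$ is the Jacobian of $F$. For $\bx\in\Delta$ and $\bz\ge0$ we have $J(\bx)\bx=dF(\bx)$ and $\|J(\bx)\bz\|=d\|\bz\|$. We will use the inequality
\begin{equation}\label{elem}
(1+t)^d-1-dt\le e^{dt}-1-dt\le d^2t^2\qquad(0\le t\le1/d).
\end{equation}
Expanding $(\bx+\bz)^{\otimes d}$, we obtain for $\bx\in\Delta$, $\bz\ge0$, and $\|\bz\|\le1/d$ that
\begin{equation}\label{taylor}
F(\bx+\bz)=F(\bx)+J(\bx)\bz+Q_{\bx}(\bz),\qquad Q_{\bx}(\bz)\ge0,\quad\|Q_{\bx}(\bz)\|\le d^2\|\bz\|^2 .
\end{equation}

We use standard properties of the entropy $H$ and the relative entropy $D(\bp\,\|\,\bq)=\sum_ip_i\log(p_i/q_i)$; see \cite{CT06}.

\begin{lemma}\label{hell}
Let $\bp,\bq$ be probability vectors of the same length and let $0<\gamma<1/2$. Then $(1-2\gamma)\bq\le\bp+\bw$ for some $\bw\ge0$ with $\|\bw\|\le2D(\bp\,\|\,\bq)/\gamma$.
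\end{lemma}

\begin{proof}
Take $\bw=((1-2\gamma)\bq-\bp)_+$. If $w_i>0$, then $\sqrt{p_i}\le(1-\gamma)\sqrt{q_i}$, and so
\[
w_i\le q_i-p_i\le2\sqrt{q_i}\,(\sqrt{q_i}-\sqrt{p_i})\le\frac2\gamma(\sqrt{q_i}-\sqrt{p_i})^2 .
\]
Finally, $\sum_i(\sqrt{q_i}-\sqrt{p_i})^2\le D(\bp\,\|\,\bq)$, because $\log t\le2(\sqrt t-1)$.
\end{proof}

Given $\varepsilon\in(0,1]$, we fix the parameters
\begin{equation}\label{par1}
\begin{gathered}
\gamma=\frac1{\lceil16/\varepsilon\rceil},\qquad\kappa=1-2\gamma,\qquad\ell=\lceil\log_2(2n/\gamma)\rceil,\\
M=\frac{5\ell}{\gamma^2},\qquad K=2dM,\qquad\sigma=\frac1{dK^3}.
\end{gathered}
\end{equation}

\section{An $M$-matrix property of approximate eigenvectors}
\label{sec3}

We look for a well-behaved vector in the closed set
\[
\Omega=\Big\{\bx\in\Delta:\ \kappa F(\bx)+\frac\gamma n\be\le\bx\Big\}.
\]
Every $\bx\in\Omega$ is positive and satisfies $F(\bx)\le\kappa^{-1}\bx$.

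\begin{definition}
Let $0\le\tau\le\kappa^2$. A vector $\bx\in\Delta$ is $\tau$-regular if, for every nonempty $S\subseteq[n]$ with $\bx(S)\le\sigma$, the matrix $I-\tau J(\bx)_S$ is a nonsingular $M$-matrix and $\|(I-\tau J(\bx)_S)^{-1}\|<M$.
\end{definition}

We will show that $\Omega$ contains a $\kappa^2$-regular vector. In this section $J$ stands for $J(\bx)$. Note that $\tau F(\bx)\le\kappa\bx$ whenever $\bx\in\Omega$ and $\tau\le\kappa^2$.

\begin{lemma}\label{gap}
Let $\bx\in\Omega$ be $\tau$-regular. Suppose that $\bu,\bh\ge0$ and $b>0$ satisfy
\[
\bu\le(\bh+\tau J\bu-b\bx)_+,\qquad\|\bu\|\le\sigma b/d .
\]
Then $\|\bu\|\le K\|\bh\|$.
\end{lemma}

\begin{proof}
The set $S=\{i:u_i>(b/d)x_i\}$ has $\bx(S)\le\sigma$. We have $\bu\le\bu_S+(b/d)\bx$ and $(b/d)\tau J\bx=b\tau F(\bx)\le b\bx$. Hence $\bu\le\bh+\tau J\bu_S$. Restricting to $S$ gives $(I-\tau J_S)\bu_S\le\bh_S$, so $\|\bu_S\|\le M\|\bh\|$. Therefore $\|\bu\|\le(1+dM)\|\bh\|\le K\|\bh\|$.
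\end{proof}

The next lemma bounds a subsolution entrywise in terms of its norm. It is essential that the term $\ell/\gamma$ in the bound does not involve $M$.

\begin{lemma}\label{density}
Let $\bx\in\Omega$ be $\tau$-regular, and put $\Lambda=d^2K^2/\sqrt\gamma$. If $0\le\bz\le\bx+\tau J\bz$, then
\[
\bz\le\ell\Big(\frac1\gamma+\Lambda\|\bz\|\Big)\bx .
\]
\end{lemma}

\begin{proof}
Let $X_1,\ldots,X_d$ be independent random indices with distribution $\bx$, and let $Y_j=z_{X_j}/x_{X_j}$. Put $\mu=\EE Y_1=\|\bz\|$ and $t_0=1/\gamma+\Lambda\mu$. For $t\ge0$ define
\[
\bu_t=(\bz-t\bx)_+,\qquad\phi(t)=\|\bu_t\|=\EE(Y_1-t)_+,
\]
and
\begin{equation}\label{Ct}
C_t=\Big(\sum_{j=1}^dY_j-t\Big)_+-\sum_{j=1}^d(Y_j-t)_+=\Big(\sum_{j=1}^d\min(Y_j,t)-t\Big)_+ .
\end{equation}
The second equality is checked separately in the cases $\max_jY_j\le t$ and $\max_jY_j>t$. For numbers $a_j\in[0,1]$, Bonferroni's inequality gives $(\sum_ja_j-1)_+\le\sum_{j<l}a_ja_l$. Taking $a_j=\min(Y_j,t)/t$ and using independence, we get
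\begin{equation}\label{coll}
\EE C_t\le\frac{d^2\mu^2}{2t}\le\frac{d^2t}{2\Lambda^2}=\frac{\sigma\gamma t}{2dK}\qquad(t\ge t_0).
\end{equation}

We first prove that
\begin{equation}\label{tail}
\phi(t)\le K\,\EE C_t\qquad(t\ge t_0).
\end{equation}
For a nonnegative function $f$ of $X_1,\ldots,X_d$, let
\[
P[f]=\EE\big(f\cdot P(\be_{X_1}\otimes\cdots\otimes\be_{X_d})\big).
\]
This vector is linear and monotone in $f$, and its norm is $\EE f$. By the symmetry of $\cP$ we have $P[1]=F(\bx)$, $P[\sum_jY_j]=J\bz$, and $P[\sum_j(Y_j-t)_+]=J\bu_t$. Since $\sum_jY_j\le t+\sum_j(Y_j-t)_++C_t$, it follows that
\[
\bz-t\bx\le(1+\kappa t-t)\bx+\tau J\bu_t+P[C_t].
\]
For $t\ge t_0$ we have $1+\kappa t-t\le-\gamma t$, and so $\bu_t\le(P[C_t]+\tau J\bu_t-\gamma t\bx)_+$. Lemma~\ref{gap} and \eqref{coll} now give, for $t\ge t_0$, the implication
\[
\phi(t)\le\frac{\sigma\gamma t}{d}\quad\Longrightarrow\quad\phi(t)\le K\,\EE C_t\le\frac{\sigma\gamma t}{2d}.
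\]
Thus the continuous function $\phi(t)/t$ takes no value in $(\sigma\gamma/(2d),\sigma\gamma/d]$ on $[t_0,\infty)$. It vanishes for large $t$, so it is at most $\sigma\gamma/(2d)$ on the whole interval. This proves \eqref{tail}.

Next we bound $g(\theta)=\EE e^{\theta Y_1}-1$ for $0\le\theta\le1/t_0$. We use the identity
\begin{equation}\label{laplace}
e^{\theta y}-1-\theta y=\int_0^\infty\theta^2e^{\theta t}(y-t)_+\,\mathrm{d}t\qquad(y\ge0).
\end{equation}
With the first expression in \eqref{Ct} and independence, it gives
\[
\int_0^\infty\theta^2e^{\theta t}\,\EE C_t\,\mathrm{d}t=(1+g(\theta))^d-1-d\,g(\theta).
\]
Now put $y=Y_1$ in \eqref{laplace} and take expectations. Use $\phi(t)\le\mu$ for $t\le t_0$ and \eqref{tail} for $t\ge t_0$. Whenever $g(\theta)\le1/d$, we obtain from \eqref{elem} that
\[
g(\theta)\le\theta\mu e^{\theta t_0}+Kd^2g(\theta)^2\le\frac3\Lambda+Kd^2g(\theta)^2 .
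\]
Since $\Lambda>12Kd^2$, this excludes the value $g(\theta)=1/(2Kd^2)$. As $g$ is continuous and $g(0)=0$, we conclude that $g(1/t_0)<1$. Hence $x_i\exp(z_i/(t_0x_i))\le2$ for every $i$. Since $x_i\ge\gamma/n$, this gives $z_i/x_i\le t_0\log(2n/\gamma)\le t_0\ell$.
\end{proof}

We can now prove the existence theorem. Lemma~\ref{density} implies that the indices at which regularity is about to fail have total mass less than $\gamma$. On the other hand, the definition of $\Omega$ leaves a mass $\gamma$ that can be placed on exactly these indices.

\begin{theorem}\label{exist}
For every transition probability tensor $\cP$ of order $d+1\ge3$ and every $\varepsilon\in(0,1]$, the set $\Omega$ contains a $\kappa^2$-regular vector.
\end{theorem}

\begin{proof}
For $\bx\in\Delta$, let $W(\bx)$ be the set of indices $s$ for which there are $\tau\in[0,\kappa^2]$, a set $S\ni s$, and an integer $j_0\ge0$ such that
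\begin{equation}\label{witness}
\bx\text{ is $\tau$-regular},\qquad\bx(S)<2\sigma,\qquad\Big\|\sum_{j=0}^{j_0}(\tau J_S)^j\be_s\Big\|>\frac M2 .
\end{equation}
For fixed $\tau,S,j_0$, each of these conditions is open in $\bx$. For the first, note that an index set of mass greater than $\sigma$ keeps this property near $\bx$, while for the other sets the strict bounds on the spectral radius and on the inverse persist. Thus $U_s=\{\bx\in\Delta:s\in W(\bx)\}$ is open in $\Delta$.

We claim that
\begin{equation}\label{smallW}
\bx(W(\bx))<\gamma\qquad\text{for all }\bx\in\Omega .
\end{equation}
Assume that $W=W(\bx)$ is nonempty. For each $s\in W$ choose $\tau_s$, $S_s$, and a partial sum as in \eqref{witness}, and scale this sum down to a vector $\bz_s$ of norm $M/2$. Let $\tau=\max_s\tau_s$. Then $\bx$ is $\tau$-regular, $\bz_s$ is supported on $S_s$, and $0\le\bz_s\le\be_s+\tau J\bz_s$. For $i\in[n]$ put
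\[
B_i=\{s\in W:i\in S_s\},\qquad\bz^{(i)}=\sum_{s\in B_i}x_s\bz_s .
\]
Then $\bz^{(i)}\le\bx+\tau J\bz^{(i)}$ and $\|\bz^{(i)}\|=M\bx(B_i)/2$. Moreover,
\[
\sum_ix_i\,\bx(B_i)=\sum_{s\in W}x_s\,\bx(S_s)\le2\sigma .
\]
We apply Lemma~\ref{density} to $\bz^{(i)}$ and use only the $i$th component of the conclusion:
\[
\frac M2\bx(W)=\sum_{s\in W}x_s\|\bz_s\|=\sum_i(\bz^{(i)})_i
\le\ell\sum_ix_i\Big(\frac1\gamma+\frac{\Lambda M}2\bx(B_i)\Big)
\le\ell\Big(\frac1\gamma+\Lambda M\sigma\Big).
\]
Since $\Lambda M\sigma=1/(2\sqrt\gamma)\le1/\gamma$, we get $\bx(W)\le4\ell/(\gamma M)=4\gamma/5$. This proves \eqref{smallW}.

Suppose now that no vector of $\Omega$ is $\kappa^2$-regular. For $\bx\in\Omega$ consider
\[
\psi(\tau)=\max\Big\{\Big\|\sum_{j\ge0}(\tau J_S)^j\Big\|:\ S\ne\emptyset,\ \bx(S)\le\sigma\Big\}\in[1,\infty].
\]
The vector $\bx$ is $\tau$-regular exactly when $\psi(\tau)<M$. The function $\psi$ is continuous as a map into $[1,\infty]$, since the norm of each convergent series is at least $1/(1-\tau\rho(J_S))$. As $\psi(0)=1$ and $\psi(\kappa^2)\ge M$, there is a $\tau\le\kappa^2$ with $\psi(\tau)=3M/4$. A set $S$ and a column $s$ attaining this value satisfy \eqref{witness} for large $j_0$. Hence $U_1,\ldots,U_n$ cover $\Omega$.

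Let $\chi_0,\chi_1,\ldots,\chi_n$ be a continuous partition of unity on $\Delta$ subordinate to the open cover $\Delta\setminus\Omega,U_1,\ldots,U_n$. Put $\bv(\bx)=\chi_0(\bx)\be/n+\sum_{s=1}^n\chi_s(\bx)\be_s\in\Delta$. By Brouwer's theorem there is an $\bx\in\Delta$ with
\[
\bx=\kappa F(\bx)+\frac\gamma n\be+\gamma\bv(\bx).
\]
This vector lies in $\Omega$, so $\chi_0(\bx)=0$ and $\bv(\bx)$ is supported on $W(\bx)$. Then $\bx(W(\bx))\ge\gamma$, contrary to \eqref{smallW}.
\end{proof}

Regularity involves exponentially many index sets. The algorithm uses only the following consequence, which involves $n$ auxiliary vectors.

\begin{corollary}\label{cert}
Let $a=3d^3K^3$. There are $\bx,\bz_1,\ldots,\bz_n\in\Delta$ such that
\begin{equation}\label{certeq}
\kappa F(\bx)\le\bx,\qquad\frac1K\be_s+\kappa^2J(\bx)\bz_s\le\bz_s+a\bx\quad(s\in[n]).
\end{equation}
\end{corollary}

\begin{proof}
Take $\bx$ from Theorem~\ref{exist}, fix $s$, and put $b=2d^2K/\sigma$. The sequence
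\[
\bu_0=0,\qquad\bu_{j+1}=(\be_s+\kappa^2J\bu_j-b\bx)_+
\]
is nondecreasing, so each term satisfies $\bu_j\le(\be_s+\kappa^2J\bu_j-b\bx)_+$. If $\|\bu_j\|\le K$, then $\|\bu_{j+1}\|\le1+dK\le\sigma b/d$, and Lemma~\ref{gap} gives $\|\bu_{j+1}\|\le K$. The sequence therefore has a limit $\bu$ with $\|\bu\|\le K$ and $\be_s+\kappa^2J\bu\le\bu+b\bx$. Let $\bz_s=(\bu+(K-\|\bu\|)\bx)/K$. Since $\kappa^2J\bx\le d\bx$ and $b/K+d\le a$, this vector satisfies \eqref{certeq}.
\end{proof}

\section{A linear programming algorithm}
\label{sec4}

We linearize \eqref{certeq} by multiplying it by monomials in $\bx$ and treating the resulting monomials as unknowns. Put
\begin{equation}\label{par2}
\delta=\frac{\gamma}{3Ka},\qquad r=\frac{8dK\ell}\gamma,\qquad q=r(d-1),\qquad N=\frac{4d^2\ell}{\gamma\delta},\qquad k=N+q .
\end{equation}
The last four numbers are integers. We have $q\ge d$ and $N=36d^5K^4\ell/\gamma^2\ge2q^2$, so that
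\begin{equation}\label{sizek}
k=O\big(d^9\varepsilon^{-10}\log^5(n/\varepsilon)\big).
\end{equation}

The unknowns are $n$ probability distributions $\nu_1,\ldots,\nu_n$ on $[n]^{k+1}$. We regard each as a joint distribution of random indices $(Z,X_1,\ldots,X_k)$. We require that each $\nu_s$ be invariant under permutations of $X_1,\ldots,X_k$, and that all $\nu_s$ give the same distribution $\mu$ to $(X_1,\ldots,X_k)$.

For a word $\omega\in[n]^j$ with $0\le j<N$, let $E_\omega$ be the event $(X_1,\ldots,X_j)=\omega$, and let $p_\omega=\mu(E_\omega)$. For $l\le q$ define vectors indexed by $[n]^l$ and $[n]^{l+1}$, respectively, by
\begin{align*}
\mu_\omega^{(l)}&=\mu\big(E_\omega\text{ and }(X_{j+1},\ldots,X_{j+l})=\cdot\,\big),\\
\nu_{s,\omega}^{(l)}&=\nu_s\big(E_\omega\text{ and }(Z,X_{j+1},\ldots,X_{j+l})=\cdot\,\big).
\end{align*}
These quantities are linear in the unknowns. For all such $\omega$ and all $s\in[n]$ we impose
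\begin{align}
\kappa P\mu_\omega^{(d)}&\le\mu_\omega^{(1)},\label{lp1}\\
\frac{p_\omega}K\be_s+\kappa^2d\,P\nu_{s,\omega}^{(d-1)}&\le\nu_{s,\omega}^{(0)}+a\mu_\omega^{(1)}.\label{lp2}
\end{align}
We call this system of linear constraints (LP). It is feasible: for $\nu_s=\bz_s\otimes\bx^{\otimes k}$, with the vectors of Corollary~\ref{cert}, the constraints \eqref{lp1} and \eqref{lp2} are \eqref{certeq} multiplied by $p_\omega$.

Algorithm~\ref{alg} tries each conditional distribution $\by_\omega=\mu_\omega^{(1)}/p_\omega$ as an initial vector, and increases the components whose ratios are too large.

\begin{algorithm}
\begin{enumerate}
\item Given a rational transition probability tensor $\cP$ and a rational $\varepsilon\in(0,1]$.
\item Compute the parameters \eqref{par1} and \eqref{par2}, and a rational solution of (LP).
\item {\bf for} each word $\omega$ of length less than $N$ with $p_\omega>0$
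\item \quad Set $\bu=\max(\by_\omega,(\delta/n)\be)$.
\item \quad {\bf while} $\|\bu\|\le2$ and $\kappa^4F(\bu)_i>u_i$ for some $i$, replace one such $u_i$ by $u_i/\kappa$.
\item \quad {\bf if} $\|\bu\|\le2$, return $\bx=\bu/\|\bu\|$ and stop.
\end{enumerate}
\caption{Linear programming followed by monotone correction}
\label{alg}
\end{algorithm}

\section{Correctness and running time of the algorithm}
\label{sec5}

Fix any solution of (LP). It need not be a mixture of product distributions. We first show that one of its conditional distributions nevertheless satisfies inequalities like \eqref{certeq}. The word $\omega$ is chosen from $\mu$ alone, so the same word serves all $n$ values of $s$.

\begin{lemma}\label{pin}
There are a word $\omega$ of length less than $N$ with $p_\omega>0$, a vector $\bff\ge0$ with $\|\bff\|\le\delta$, and a matrix $L\ge0$ with $\|L\|\le2K$ such that $\by=\by_\omega$ satisfies
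\begin{equation}\label{pineq}
\kappa^2F(\by)\le\by+\bff,\qquad I+\kappa^3J(\by)L\le L+2Ka\,\by\be^T .
\end{equation}
\end{lemma}

\begin{proof}
Let $H_j=H(X_{j+1}\mid X_1,\ldots,X_j)$ under $\mu$. By permutation invariance, $\ell\ge H_0\ge H_1\ge\cdots\ge H_{k-1}\ge0$. For $1\le l\le q$ and $p_\omega>0$ put
\[
D_l(\omega)=D\big(\mu_\omega^{(l)}/p_\omega\,\big\|\,\by_\omega^{\otimes l}\big).
\]
Given $E_\omega$, each of the next $l$ indices has distribution $\by_\omega$. The chain rule therefore gives
\[
\sum_{\omega\in[n]^j}p_\omega D_l(\omega)=lH_j-(H_j+\cdots+H_{j+l-1})\le l(H_j-H_{j+l-1}).
\]
The sum of the right-hand side over $0\le j<N$ is at most $l^2\ell$. Hence some word $\omega$ with $p_\omega>0$ has $D_d(\omega)/d^2+D_q(\omega)/q^2\le2\ell/N$. For this word,
\begin{equation}\label{Dbounds}
D_d(\omega)\le\gamma\delta/2,\qquad D_q(\omega)\le\ell .
\end{equation}
Write $\by=\by_\omega$, $\mu^{(l)}=\mu_\omega^{(l)}/p_\omega$, $\nu_s^{(l)}=\nu_{s,\omega}^{(l)}/p_\omega$, and $\bv_s=\nu_s^{(0)}\in\Delta$.

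By Lemma~\ref{hell} and \eqref{Dbounds}, $\kappa\by^{\otimes d}\le\mu^{(d)}+\bw$ with $\bw\ge0$ and $\|\bw\|\le\delta$. Applying $\kappa P$ and using \eqref{lp1}, we get the first inequality in \eqref{pineq} with $\bff=P\bw$.

For each $s$, the relative entropy $D(\nu_s^{(q)}\,\|\,\bv_s\otimes\by^{\otimes q})$ equals $D_q(\omega)$ plus the mutual information, given $E_\omega$, between $Z$ and the next $q$ indices. This mutual information is at most $\log n$, so the sum is at most $2\ell$. Split the $q$ indices into $r$ blocks of length $d-1$. Each block together with $Z$ has distribution $\nu_s^{(d-1)}$. Since entropy conditional on $Z$ is subadditive,
\[
r\,D\big(\nu_s^{(d-1)}\,\big\|\,\bv_s\otimes\by^{\otimes(d-1)}\big)\le D\big(\nu_s^{(q)}\,\big\|\,\bv_s\otimes\by^{\otimes q}\big)\le2\ell .
\]
Lemma~\ref{hell} now gives $\bw_s\ge0$ with
\[
\kappa\,\bv_s\otimes\by^{\otimes(d-1)}\le\nu_s^{(d-1)}+\bw_s,\qquad\|\bw_s\|\le\frac{4\ell}{\gamma r}=\frac1{2dK}.
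\]
Applying $\kappa^2dP$ and using \eqref{lp2}, we find that
\[
\frac1K\be_s+\kappa^3J(\by)\bv_s\le\bv_s+a\by+dP\bw_s .
\]
Let $V$ and $G$ be the matrices with columns $K\bv_s$ and $KdP\bw_s$. Then $\|V\|=K$, $G\ge0$, $\|G\|\le1/2$, and
\[
(I-G)+\kappa^3J(\by)V\le V+Ka\,\by\be^T .
\]
The matrix $(I-G)^{-1}$ is nonnegative and has norm at most $2$. Multiplying by it on the right gives the second inequality in \eqref{pineq}, with $L=V(I-G)^{-1}$.
\end{proof}

The matrix $L$ lets us absorb the error $\bff$, wherever that error is supported.

\begin{lemma}\label{super}
For the vector $\by$ of Lemma~\ref{pin}, there is a vector $\bu_*$ with
\[
\bu_*\ge\max(\by,(\delta/n)\be),\qquad\|\bu_*\|\le2,\qquad\kappa^3F(\bu_*)\le\bu_* .
\]
\end{lemma}

\begin{proof}
Let $\bg\ge0$ with $\|\bg\|\le3\delta$. Since $\delta=\gamma/(9d^3K^4)$, we have $\|L\bg\|\le6K\delta\le1/d$, and \eqref{taylor} gives $\|Q_{\by}(L\bg)\|\le36d^2K^2\delta^2\le\delta$. By Brouwer's theorem, some such $\bg$ satisfies
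\[
\bg=\bff+Q_{\by}(L\bg)+(\delta/n)\be .
\]
Put $\bu_*=\by+L\bg$. Then $\bu_*\ge\by$ and $\|\bu_*\|\le2$. By \eqref{taylor} and \eqref{pineq},
\begin{align*}
\kappa^3F(\bu_*)&\le(\kappa\by+\bff)+\big(L\bg-\bg+2Ka\|\bg\|\by\big)+Q_{\by}(L\bg)\\
&\le(\kappa+6Ka\delta)\by+L\bg-(\delta/n)\be=\bu_*-(\delta/n)\be .
\end{align*}
This proves the last inequality of the lemma, and also that $\bu_*\ge(\delta/n)\be$.
\end{proof}

We now prove the main result.

\begin{theorem}\label{main}
Let $\cA\in\mathbb{R}_+^{[m,n]}$ have rational entries and $\|\cA\|\le1$, and let $\varepsilon\in(0,1]$ be rational. A positive rational vector $\bx\in\Delta$ with
\[
\|\cA\bx^{m-1}-\overline{\lambda}(\bx)\bx\|<\varepsilon
\]
can be computed deterministically in
\[
n^{O(m^9\varepsilon^{-10}\log^5(n/\varepsilon))}\,\beta^{O(1)}
\]
bit operations, where $\beta$ is the length of the input and the implied constants are absolute.
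\end{theorem}

\begin{proof}
We run Algorithm~\ref{alg} on the tensor $\cP$ of Lemma~\ref{reduce}, averaged over its last $d=m$ indices.

Suppose that the algorithm returns $\bx=\bu/\|\bu\|$. Then $\bu>0$, $\|\bu\|\ge1$, and $\kappa^4F(\bu)\le\bu$. As $F$ is homogeneous of degree $d$, we get $F(\bx)\le\kappa^{-4}\bx$. Since $\gamma\le1/16$,
\[
\kappa^{-4}<\frac1{1-8\gamma}\le1+16\gamma\le1+\varepsilon .
\]
By Lemma~\ref{reduce}, $\bx$ has the required property.

To see that a vector is returned, suppose that the algorithm reaches the word of Lemma~\ref{pin}. In line 4 we have $\bu\le\bu_*$, with $\bu_*$ from Lemma~\ref{super}. If $\bu\le\bu_*$ and line 5 changes $u_i$, then the new value satisfies
\[
u_i/\kappa<\kappa^3F(\bu)_i\le\kappa^3F(\bu_*)_i\le(\bu_*)_i .
\]
Thus $\bu\le\bu_*$ throughout, and the test in line 6 succeeds when the loop ends.

For any word, each component of $\bu$ starts at $\delta/n$ or above and never exceeds $2/\kappa$. The loop in line 5 therefore ends after $O(n\gamma^{-1}\log(n/\delta))$ updates. Each update lengthens one rational number by $O(\log(1/\gamma))$ bits, and there are at most $n^N$ words. Finally, (LP) has $n^{k+2}$ unknowns and $n^{O(k)}$ constraints, since it suffices to impose invariance under adjacent transpositions. A feasible rational linear system can be solved in time polynomial in its size \cite{S86}. The bound follows from \eqref{sizek}.
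\end{proof}

For an arbitrary nonzero nonnegative tensor, scaling gives the same result with the tolerance $\varepsilon\|\cA\|$.

\begin{remark}
The multilinear PageRank equation $\bx=\alpha\cP\bx^{m-1}+(1-\alpha)\bv$, with $\cP$ of order $m$ and $\bv\in\Delta$, is the eigenvalue problem for the transition probability tensor with entries $\alpha P_{ii_2\ldots i_m}+(1-\alpha)v_i$. For rational data and any $\alpha\in[0,1]$, Theorem~\ref{main} gives a positive $\bx\in\Delta$ with $\alpha\cP\bx^{m-1}+(1-\alpha)\bv<(1+\varepsilon)\bx$. In particular, the residual has norm less than $2\varepsilon$. The exponent in the running time does not depend on $\alpha$.
\end{remark}

\begin{remark}\label{plain}
If $\overline{\lambda}(\bx)$ in \eqref{stop} is replaced by $\be^T\cA\bx^{m-1}$, then Section~\ref{sec3} is not needed. Keep only the unknown $\mu$, and impose $P\mu_\omega^{(d)}=\mu_\omega^{(1)}$ with $N=\lceil2d^2\varepsilon^{-2}\log n\rceil$ and $k=N+d$. An exact eigenvector shows that this system is feasible. The first step in the proof of Lemma~\ref{pin}, with $\log n$ in place of $\ell$, gives a word with $D_d(\omega)\le\varepsilon^2/2$. Pinsker's inequality then gives $\|F(\by_\omega)-\by_\omega\|\le\varepsilon$. The running time is $n^{O(m^2\varepsilon^{-2}\log n)}\beta^{O(1)}$.

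This criterion is much weaker than \eqref{stop}. If $(\cA\bx^2)_i=x_i(B\bx)_i$, then every vertex of $\Delta$ satisfies it exactly. By \eqref{res}, however, \eqref{stop} reads $\max_i(B\bx)_i-\bx^TB\bx<\varepsilon$, which asks for an approximate Nash equilibrium of the symmetric game with payoff matrix $B$.
\end{remark}

\section{Lower bounds for transition probability tensors}
\label{sec6}

The notation of this section is independent of \eqref{par1} and \eqref{par2}. We describe a third-order transition probability tensor by a rule that assigns a random output state $i$ to each ordered pair of states $(j,l)$. The entry $P_{ijl}$ is the probability of that output.

In a bimatrix game with payoffs in $[0,1]$, a pair of mixed strategies is an $\eta$-Nash equilibrium if neither player can gain more than $\eta$ by deviating. The exponential time hypothesis for PPAD states that instances of size $N$ of the PPAD-complete problem \textsc{End-of-Line} require time $2^{\widetilde\Omega(N)}$. We use two results on $N\times N$ games.
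\begin{enumerate}
\item Under this hypothesis, there is a constant $\eta_0>0$ such that finding an $\eta_0$-Nash equilibrium requires time $N^{\log^{1-o(1)}N}$ \cite[Theorem 1.2]{R16}.
\item For each constant $c>0$, finding an $N^{-c}$-Nash equilibrium is PPAD-hard \cite{CDT09}.
\end{enumerate}
Our first reduction combines the standard symmetrization of a game with a discrete replicator dynamic.

\begin{theorem}\label{lower}
Consider the problem of finding a positive $\bx\in\Delta$ that satisfies \eqref{stop}, for a given positive transition probability tensor of order $3$ and dimension $n$. Under the exponential time hypothesis for PPAD, there is a constant $\varepsilon>0$ for which this problem requires time $n^{\log^{1-o(1)}n}$. For $\varepsilon=1/n$, the problem is PPAD-hard.
\end{theorem}

\begin{proof}
Let $(R,C)$ be an $N\times N$ game and let $\varepsilon\le10^{-4}$. Put $R'=(R+\be\be^T)/2$, $C'=(C+\be\be^T)/2$, and
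\[
B=\begin{bmatrix}0&R'\\(C')^T&0\end{bmatrix}.
\]
We define $\cP_0$ on the $n=2N+1$ states $0,1,\ldots,2N$. For $i,j\ge1$, the pair $(i,j)$ gives $i$ with probability $B_{ij}$ and gives $0$ otherwise. The pairs $(i,0)$ and $(0,i)$ give $i$, and $(0,0)$ gives $0$. Let $\cP$ be obtained by adding $\varepsilon/n$ to every entry of $(1-\varepsilon)\cP_0$.

Suppose that $\bx$ satisfies \eqref{stop} for $\cP$. Then $\cP_0\bx^2\le(1+3\varepsilon)\bx$. Put $s=1-x_0$ and $\bp=[x_1,\ldots,x_{2N}]^T/s$. The components $i\ge1$ give
\[
s(B\bp)_i+2(1-s)\le1+3\varepsilon,
\]
and in particular $s\ge1/3$. The component $0$ gives
\[
s\big(s\,\bp^TB\bp+2(1-s)\big)=1-(\cP_0\bx^2)_0\ge s-3\varepsilon .
\]
Therefore $\xi:=\max_i(B\bp)_i-\bp^TB\bp\le6\varepsilon/s^2\le54\varepsilon$.

Write the two blocks of $\bp$ as $a_1\bp_1$ and $a_2\bp_2$, with probability vectors $\bp_1,\bp_2$ and $a_1+a_2=1$. Since $\max_i(B\bp)_i\ge\max(a_1,a_2)/2$ and $\bp^TB\bp\le2a_1a_2$, we have $\min(a_1,a_2)\ge1/4-\xi\ge1/5$. Thus $a_1a_2\ge1/7$. Keeping only the first block in the sum $\xi=\sum_ip_i(\max_j(B\bp)_j-(B\bp)_i)$, we get
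\[
\xi\ge a_1a_2\Big(\max_i(R'\bp_2)_i-\bp_1^TR'\bp_2\Big).
\]
The second block gives the same bound for the other player. Hence $(\bp_1,\bp_2)$ is a $14\xi$-Nash equilibrium of $(R,C)$, and $14\xi<1000\varepsilon$. Both assertions now follow from the quoted results, the second with $c=1/2$ and $N$ large.
\end{proof}

Under the same hypothesis, then, no implementation of MNI or of a variant can reach \eqref{stop} on all tensors in polynomially many iterations of polynomial cost.

We next show that Theorem~\ref{main} cannot be extended to control $\underline{\lambda}(\bx)$ as well, unless every problem in PPAD has a quasi-polynomial algorithm. We reduce from \textsc{Pure-Circuit}, which is PPAD-complete \cite[Theorem 2.1]{DFHM22}. An instance consists of nodes and gates, and each node is the output of exactly one gate. One must give each node a value in $\{0,1,\bot\}$ subject to the following constraints.
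\begin{enumerate}
\item A NOR gate has two inputs and one output. The output is $1$ if both inputs are $0$, and is $0$ if some input is $1$.
\item A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, then both outputs equal it.
\end{enumerate}

\begin{theorem}\label{twosided}
Given a positive transition probability tensor of order $3$, it is PPAD-hard to find a positive $\bx\in\Delta$ with $\overline{\lambda}(\bx)-\underline{\lambda}(\bx)\le1/500$.
\end{theorem}

\begin{proof}
Label the nodes of a \textsc{Pure-Circuit} instance by $\mathbb{Z}_N$. By taking disjoint copies we may assume that $N$ is large. Let $\mathcal I=\mathbb{Z}_N\times\{0,1\}$. For variables $p_{ub}$, $(u,b)\in\mathcal I$, put $s_u=p_{u0}+p_{u1}$. For a NOR gate with inputs $v,v'$ and output $u$, put
\[
g_{u1}=p_{v0}p_{v'0},\qquad g_{u0}=s_vs_{v'}-p_{v0}p_{v'0}.
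\]
For a PURIFY gate with input $v$ and outputs $u,u'$, put
\[
g_{u0}=s_vp_{v0},\quad g_{u1}=s_vp_{v1}/N,\qquad g_{u'0}=s_vp_{v0}/N,\quad g_{u'1}=s_vp_{v1}.
\]
Finally, let
\[
\pi_{ub}=\tfrac12s_{u-1}^3\big(g_{ub}+N^{-28}s_{u-1}^2\big).
\]
The cyclic factor $s_{u-1}^3$ will force every node to carry mass, much as generalized matching pennies does in \cite{CDT09}. For $i\in\mathcal I$ we can write $p_i\pi_i=\sum_wc_wp_{w_1}\cdots p_{w_6}$, where $w$ ranges over the words in $\mathcal I^6$ with $w_1=i$, the coefficients lie in $[0,1]$, and their sum is at most $32$.

Let $L=\lceil100\log N\rceil$. The states are $0$, the pairs $(i,l)$ with $i\in\mathcal I$ and $0\le l<L$, and the words over $\mathcal I$ of lengths $1$ to $5$. We also write $(i,L)$ for the one-letter word $i$. There are $n=O(N^5)$ states. The tensor $\cP_0$ has the following rules.
\begin{enumerate}
\item The states $0$ and $(i,l)$ with $l<L$, in either order, give $(i,l+1)$.
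\item A word $w$ of length at most $4$, followed by a one-letter word $i$, gives $wi$.
\item A word $w$ of length $5$, followed by a one-letter word $i$, gives $(w_1,0)$ with probability $c_{wi}$.
\end{enumerate}
In all other cases the output is $0$. Put $\eta=N^{-55}$, and let $\cP$ be obtained by adding $\eta$ to every entry of $(1-n\eta)\cP_0$.

Let $\bx$ be a solution for $\cP$. The ratios $(\cP\bx^2)_j/x_j$ have weighted mean $1$, so each $x_j$ is within a factor $500/499$ of $(\cP\bx^2)_j$. We evaluate the polynomials above at $p_i=x_{(i,L)}$; then $g_{ub}\le1$ and $\pi_{ub}\le s_{u-1}^3\le1$. By the second rule, each word $w$ of length $j\le5$ satisfies
\begin{equation}\label{words}
\tfrac12p_{w_1}\cdots p_{w_j}\le x_w\le2p_{w_1}\cdots p_{w_j}+8\eta .
\end{equation}
By the third rule, $x_{(i,0)}$ is within a constant factor of $p_i\pi_i+\eta$. By the first rule, $(\cP\bx^2)_{(i,l+1)}=\theta x_{(i,l)}+\eta$, where $\theta=2(1-n\eta)x_0$. Put $\Phi=N^{1/4}$. Since $(500/499)^L=O(N^{0.21})$, we obtain
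\begin{equation}\label{chain}
\frac1\Phi\le\frac{x_{(i,l)}}{\theta^lp_i\pi_i+\eta(1+\theta+\cdots+\theta^l)}\le\Phi\qquad(0\le l\le L).
\end{equation}

We first show that some node has $s_u>N^{-2}$. Otherwise $\sum_ip_i\le1/N$. For $l<L$, \eqref{chain} gives $x_{(i,l)}\le\Phi^2p_i$ if $\theta\ge1$, and $x_{(i,l)}\le\Phi(p_i+L\eta)$ if $\theta<1$. Together with \eqref{words}, this shows that $x_0=1-o(1)$, so that $\theta\ge1.9$. But then \eqref{chain} gives $p_i\ge\eta\,1.9^L/\Phi\ge N^{9}/\Phi>1$, which is impossible.

Let $\Gamma=\theta^L$. From \eqref{chain} with $l=L$ we have $\Gamma\pi_i\le\Phi$ for all $i$. Taking $i=(u+1,0)$ with $s_u>N^{-2}$, we get $\Gamma\le2\Phi N^{38}$. Consequently
\[
2\Phi\eta(1+\theta+\cdots+\theta^L)\le2\Phi\eta(L+1)\max(1,\Gamma)\le N^{-16},
\]
and the upper bound in \eqref{chain} gives
\begin{equation}\label{active}
p_i>N^{-16}\quad\Longrightarrow\quad\Gamma\pi_i\ge\frac1{2\Phi}.
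\end{equation}
If $s_u\ge N^{-13}$, then \eqref{active} applies to some $i=(u,b)$, and so $s_{u-1}^3\ge1/(2\Phi\Gamma)\ge N^{-39}$. Going around $\mathbb{Z}_N$, we conclude that $s_u\ge N^{-13}$ for all $u$. It follows that $\max(g_{u0},g_{u1})\ge N^{-27}/2$ for all $u$.

Give the node $u$ the value $b$ if $p_{u,1-b}\le N^{-16}$, and the value $\bot$ if there is no such $b$. This is well defined, and a node with value $b$ has $p_{u,1-b}\le N^{-3}s_u$. We claim that
\begin{equation}\label{decide}
g_{u,1-b}\le g_{ub}/N\quad\Longrightarrow\quad u\text{ has value }b .
\end{equation}
Indeed, in this case $N^{-28}\le2g_{ub}/N$, so $\pi_{u,1-b}\le3\pi_{ub}/N$. Hence $\Gamma\pi_{u,1-b}\le3\Phi/N<1/(2\Phi)$, and \eqref{active} proves the claim.

It remains to check the gates. If both inputs of a NOR gate are $0$, then $g_{u0}\le2N^{-3}s_vs_{v'}$. If some input is $1$, then $g_{u1}\le N^{-3}s_vs_{v'}$. Since $g_{u0}+g_{u1}=s_vs_{v'}$, \eqref{decide} gives the correct output in both cases. For a PURIFY gate, \eqref{decide} shows that $u$ has value $0$ if $p_{v1}\le p_{v0}$, and that $u'$ has value $1$ otherwise. If $v$ has value $b$, then $g_{u,1-b}\le N^{-3}s_v^2$ and $g_{ub}\ge s_v^2/(2N)$, and likewise for $u'$. Both outputs then have value $b$. Thus the assignment solves the instance.
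\end{proof}

\section{Conclusion}
\label{sec7}

For fixed order and tolerance, the stopping criterion of MNI can be met in quasi-polynomial time for every rational nonnegative tensor with $\|\cA\|\le1$. Under the exponential time hypothesis for PPAD, quasi-polynomial time is also necessary at some fixed tolerance. Controlling both extreme ratios is PPAD-hard at a fixed tolerance. These results concern residuals, and we do not claim that the computed vector is close to an exact eigenvector. The constants in Algorithm~\ref{alg} are far too large for practical use.

Two questions remain open. The first is to close the gap between the exponents $\log^{1-o(1)}n$ and $\log^5n$. The second is whether the weaker criterion of Remark~\ref{plain} can be met in polynomial time for every fixed order and tolerance; our lower bounds do not apply to it.

\end{document}
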